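# Global Identification and Minimax Rates for Causal Effects in LiNGAM Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a single causal effect can be estimated, uniformly over the edge weights, in a linear non-Gaussian acyclic model with latent confounders and a known graph. We first give a complete graphical characterization of the globally identifiable total and direct effects, and show that checking it is coNP-complete. We then prove that every globally identifiable effect can be estimated at rate $n^{-1/4}$ or faster, while no other effect has a uniformly consistent estimator. Finally, we attach to each effect a depth $d\in\{0,1,\dots,\infty\}$, computable in cubic time, and construct an estimator with error $O(n^{-(1-2^{-d})/2})$. This is the exact minimax rate when confounders act on pairs of variables, and also when only the latent projection of the graph is known. All the rates $n^{-1/4},n^{-3/8},n^{-7/16},\dots,n^{-1/2}$ occur.

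## 1. Introduction

Learning the effect of an intervention from observational data requires assumptions on how the data were generated. A popular choice is the linear non-Gaussian acyclic model (LiNGAM) of Shimizu et al. (2006), which Hoyer et al. (2008) extended to allow latent confounders.

For this model, Tramontano et al. (2024a) characterized the individual effects that are *generically* identifiable, that is, identifiable outside a null set of edge weights. They also defined *global* identifiability, but set it aside as too demanding. However, generic identifiability guarantees no accuracy at any given sample size, because the true weights may lie near the exceptional set. We therefore ask: given the graph and one effect, what is the best worst-case error achievable from $n$ samples?

The answer is already rich for the regression
$$Y=\beta_0X_0+\dots+\beta_kX_k+\text{error},\tag{1}$$
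where one latent variable confounds $Y$ with $X_0$, and one confounds each consecutive pair $X_{s-1},X_s$. We show that the minimax rates are as follows.

| Coefficient | $\beta_0$ | $\beta_1$ | $\beta_2$ | $\beta_3$ | $\beta_s$ |
|---|---|---|---|---|---|
| Rate | $1$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-7/16}$ | $n^{-(1-2^{-s})/2}$ |

The slow rates are not caused by nearly Gaussian noise: they persist when all noises are known to be standard logistic. They arise because the ambiguity in $\beta_0$ leaks through weak confounders into effects that are identifiable at every parameter value.

### 1.1. Contribution

- We give a necessary and sufficient criterion for global identifiability of a total or direct effect (Section 3.1). Deciding it is coNP-complete, whereas the generic problem is solvable in polynomial time (Section 3.4).
- For every canonical graph, we show that global identifiability is equivalent to the existence of a uniformly consistent estimator, and that it guarantees the rate $n^{-1/4}$. The exponent does not deteriorate with the number of confounders (Section 3.2).
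- We determine the exact minimax rate for a class of graphs that contains all graphs with pairwise confounders, and for every latent projection (Section 3.2). One moment estimator attains these rates for all effects at once (Section 3.5).

## 2. Problem Definition

### 2.1. Notation

Let $\mathcal G$ be a directed acyclic graph on $\mathcal V=\mathcal O\cup\mathcal L$, with $p_o$ observed nodes, $p_l$ latent nodes and $p=p_o+p_l$. As in Tramontano et al. (2024a), $\mathcal G$ is *canonical*: each latent node has no parents and at least two children.

We write $\operatorname{ch}(v)$ for the children of $v$, and $\operatorname{An}(v)$ for $v$ together with its observed ancestors. Two distinct observed nodes are *siblings* if they share a latent parent. The set $\operatorname{Sib}(v)$ consists of $v$ and its siblings. A *bow* is an edge between siblings. The *latent projection* of $\mathcal G$ consists of the edges among observed nodes and the sibling relation. The standard basis vectors of $\mathbb R^{\mathcal O}$ are denoted $e_v$.

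### 2.2. Model

The observed vector satisfies
$$X=AX+N_{\mathcal O}+\Gamma N_{\mathcal L},$$
where $A_{wv}=0$ unless $v\to w$, and $\Gamma_{vl}=0$ unless $l\to v$. Edge weights may vanish. The noises $N_r$, $r\in\mathcal V$, are independent and non-Gaussian. Constants count as Gaussian throughout.

Let $B=(I-A)^{-1}$, and let $\gamma_r$ be the columns of $[I\ \ \Gamma]$, so that $\gamma_v=e_v$ for $v\in\mathcal O$. Then
$$X=\sum_{r\in\mathcal V}B\gamma_rN_r .$$

An *effect* $\phi$ is either a total effect $B_{ij}$, where $j$ is a proper ancestor of $i$, or a direct effect $A_{ij}$, where $j\to i$.

### 2.3. Identifiability and Minimax Risk

The effect $\phi$ is *globally identifiable* if $\phi(A)=\phi(\tilde A)$ whenever two models $(A,\Gamma,N)$ and $(\tilde A,\tilde\Gamma,\tilde N)$ on $\mathcal G$ give $X$ the same law. No moment assumptions are made here.

For estimation, fix $K\ge1$ and a nonempty class $\mathcal N$ of noise laws with two properties:

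1. For some $\sigma>0$, every law in $\mathcal N$ satisfies $\mathbb E e^{|N|/\sigma}\le2$.
2. The weak closure of $\mathcal N$ contains no Gaussian law.

For instance, $\mathcal N$ may consist of all laws that satisfy the first property and keep a fixed positive Lévy distance from the Gaussian laws. The minimax risk based on $n$ independent copies of $X$ is
$$R_n(\phi)=\inf_{\hat\phi}\ \sup\ \mathbb E|\hat\phi-\phi(A)|,$$
where the supremum is over all models on $\mathcal G$ with weights in $[-K,K]$ and noise laws in $\mathcal N$.

A law is *smooth* if it has a positive $C^2$ density $q$ such that $q,q',q''$ are bounded and $q'/q,\ q''/q$ grow at most polynomially. The logistic law is an example. The positive constants $c,C$ may change from line to line and depend only on $p$, $K$ and $\mathcal N$.

## 3. Main Results on Identification and Estimation

Section 3.1 treats identification and Section 3.2 treats rates. Examples, complexity results and estimators follow in Sections 3.3–3.5. The proofs are in Appendix B.

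To handle both kinds of effects together, we attach to each a set of ordered pairs of nodes:
$$\begin{aligned}
Q(B_{ij})&=\{(j,w): w\in\operatorname{An}(i),\ w\ne j\},\\
Q(A_{ij})&=\{(v,i): v\in\operatorname{ch}(j)\cup\{j\},\ v\ne i\}.
\end{aligned}$$

### 3.1. Global Identification

**Definition 3.1.** A *fan* from $v$ to $w$ is a directed path $v=v_0\to\dots\to v_m\to w$ of observed nodes, with $m\ge0$, together with *distinct* latent nodes $l_0,\dots,l_m$ such that $l_s$ is a parent of both $v_s$ and $w$.

**Theorem 3.2 (Total and direct effects).** *An effect $\phi$ is globally identifiable if and only if there is no pair $(v,w)\in Q(\phi)$ with a fan from $v$ to $w$.*

### 3.2. Minimax Rates

Our first result on rates shows that there is nothing between inconsistency and $n^{-1/4}$.

**Theorem 3.3 (Dichotomy).** *If $\phi$ is globally identifiable, then $R_n(\phi)\le Cn^{-1/4}$. Otherwise $R_n(\phi)\ge1/4$ for every $n$.*

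Finer rates depend on how far an effect is from an ambiguity.

**Definition 3.4.** Fix $w\in\mathcal O$ and put $F_{-1}=\emptyset$. For $k\ge0$, let $F_k$ be the set of observed nodes $v\ne w$ with a directed path to $w$ on which every node other than $w$ has a sibling in $F_{k-1}\cup\{w\}$. These sets increase with $k$. The *depths* of a pair and of an effect are
$$d(v,w)=\min\{k:v\in F_k\},\qquad d(\phi)=\min_{(v,w)\in Q(\phi)}d(v,w),$$
where $\min\emptyset=\infty$.

**Definition 3.5.** The graph $\mathcal G$ is *ample* if, whenever a set of sibling pairs forms a tree, one can choose distinct common latent parents for these pairs.

A graph is ample if every latent node has exactly two children. It is also ample if each latent node with $m$ children is one of at least $m-1$ latent nodes with those same children, since a tree has at most $m-1$ edges within any $m$ nodes.

**Theorem 3.6 (Exact rates).** *Let $\rho=\tfrac12(1-2^{-d(\phi)})$, where $2^{-\infty}=0$.*

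1. *For every canonical graph, $R_n(\phi)\le Cn^{-\rho}$.*
2. *Suppose that $\mathcal N$ contains a smooth law. If $\mathcal G$ is ample or $d(\phi)=\infty$, then $R_n(\phi)\ge cn^{-\rho}$.*

Often one knows which pairs may be confounded, but not how the confounders are shared. In that case no condition on the graph is needed.

**Corollary 3.7 (Known latent projection).** *Fix any latent projection and a number $p_l\ge p_o-1$. Extend the supremum in $R_n$ to all canonical graphs with the given observed edges, at most $p_l$ latent nodes, and no sibling pairs beyond the given ones. If $\mathcal N$ contains a smooth law, the minimax risk is of exact order $n^{-\rho}$, where the depth is computed from the projection.*

The intermediate rates become visible only when one studies individual effects.

**Corollary 3.8 (Whole matrix).** *The matrix $A$, or equivalently $B$, is globally identifiable if and only if $\mathcal G$ has no bow. In that case $R_n(\phi)\le Cn^{-1/2}$ for every effect.*

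**Remark 3.9 (Genericity does not help).** Each of our lower bounds compares two parameter values. With smooth noise, the law of the sample is continuous in the weights in total variation, by Scheffé's lemma. The two values can therefore be perturbed into any dense set. So if $\mathcal N$ contains a smooth law, the lower bounds survive the removal of any null set of weights, such as the unfaithful ones.

### 3.3. Examples

**1. Confounded regression.** In (1), the edges among observed nodes are $X_s\to Y$. For $w=Y$ we have $F_s=\{X_0,\dots,X_s\}$, so $\beta_s$ has depth $s$. The graph is ample, and Theorem 3.6 gives the table in the introduction.

**2. Instruments and proxies.** In the instrumental-variable and proxy graphs of Tramontano et al. (2024a), the edge from treatment to outcome is a bow. Its weight is generically identifiable but has no uniformly consistent estimator. In contrast, an instrument has no siblings. Its total effect on the outcome thus has infinite depth and rate $n^{-1/2}$.

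**3. The number of confounders matters.** Take $T\to M_1\to M_2\to Y$, with two latent nodes whose children are $\{T,Y\}$ and $\{M_1,M_2,Y\}$. No fan starts at $T$, so the total effect of $T$ on $Y$ is globally identifiable. Duplicating the second latent node creates a fan without changing the latent projection. The depth is zero in both graphs, so ampleness cannot be dropped from Theorem 3.6(2).

### 3.4. Certifying Identifiability

**Theorem 3.10.** *The depth of an effect can be computed in time $O(p^3)$. In an ample graph, $\phi$ is globally identifiable if and only if $d(\phi)\ge1$. For general canonical graphs, deciding global identifiability is coNP-complete. This holds for total and for direct effects, even if every latent node has at most three children.*

### 3.5. Estimation Algorithms

Both estimators use the cumulants of the empirical distribution up to a fixed order $M$. We take $M$ large enough for Lemma A.3 to hold for all even $m\le2p_l+6$. It depends on $p$ and $\mathcal N$, but not on $n$.

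**Residual estimator.** For a candidate matrix $\tilde A$, let $\tilde Z=(I-\tilde A)X$. Define $\ell(\tilde A)\ge0$ by
$$\ell(\tilde A)^2=\sum_{\substack{v,w\in\mathcal O\\ w\notin\operatorname{Sib}(v)}}\ \sum_{m=6}^M\ \sum_{i_3,\dots,i_m}\operatorname{cum}(\tilde Z_v,\tilde Z_w,X_{i_3},\dots,X_{i_m})^2 .\tag{2}$$
The estimator $\hat A$ minimizes the empirical version of (2) over matrices supported on $\mathcal G$ with entries in $[-K,K]$. It attains the bound in Theorem 3.6(1).

The objective is a quartic polynomial and involves no latent parameters. If the sixth cumulants of the laws in $\mathcal N$ are bounded below by a positive constant, then $M=6$ suffices for this estimator. The Laplace, exponential, logistic and uniform laws all have positive sixth cumulant.

**Full-fit estimator.** Minimize, over $4\le m\le M$, the largest entrywise distance between the empirical cumulant tensors and
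$$\sum_{r\in\mathcal V}\tilde\kappa_{r,m}(\tilde B\tilde\gamma_r)^{\otimes m}.\tag{3}$$
Here $(\tilde A,\tilde\Gamma)$ is supported on $\mathcal G$ with entries in $[-K,K]$. The numbers $\tilde\kappa_{r,m}$ range over a compact interval containing all cumulants of order at most $M$ of laws in $\mathcal N$. This estimator attains the upper bound in Theorem 3.3.

Both objectives are continuous on compact sets, so measurable minimizers exist. We make no claim about the cost of computing them.

## 4. Related Work

Global identifiability is characterized for nonparametric models by Shpitser and Pearl (2006), and for the full parameter of linear Gaussian models by Drton et al. (2011). The non-Gaussian answer is different. For example, the path $1\to2\to3\to4$ with sibling pairs $\{1,3\},\{1,4\},\{2,4\}$ fails the Gaussian criterion, but it has no bow. Boushehrian et al. (2026) treat global identifiability in fully observed cyclic non-Gaussian models. Their results with latent variables are generic.

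With latent variables, Hoyer et al. (2008), Salehkaleybar et al. (2020) and Tramontano et al. (2024a) describe the ambiguity caused by exchanging an observed and a latent column of the mixing matrix. Our lower bounds start from that exchange. Dai et al. (2026) characterize equivalence of graphs, and Wang and Drton (2023) learn bow-free graphs under genericity assumptions. Kivva et al. (2023) and Tramontano et al. (2025) give moment-based estimators for proxy and instrumental-variable graphs.

Tramontano et al. (2024b) characterize generic identifiability under nonlinear confounding. The matrix $T$ of Appendix B appears in their work, as does the idea of minimizing the dependence between residuals of non-siblings. To our knowledge, none of these papers characterizes global identifiability of individual effects in the present model or gives minimax rates.

The exponent $1/4$ is familiar from overfitted mixtures, where it arises from splitting one atom into two (Chen, 1995). There, the minimax exponent worsens with the number of components (Heinrich and Kahn, 2018), in contrast with Theorem 3.3. Other gaps between identifiability and estimability in independent component analysis are studied by Sokol et al. (2014) and Xiao et al. (2026).

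## 5. Conclusions

Fans determine which effects can be estimated uniformly, and depth determines the rate for ample graphs and for latent projections. Two questions remain open.

***Graphs that are not ample.*** For a globally identifiable effect of finite depth, we obtain the upper bound $n^{-\max(1/4,\rho)}$, but we do not determine the exact exponent.

***Explicit constants.*** For general $\mathcal N$, the order $M$ and the constants come from a compactness argument. Explicit values would yield usable confidence intervals.

## A. Notions of Probability

We use two classical theorems. Cramér's theorem states that independent summands of a Gaussian variable are Gaussian. Marcinkiewicz's theorem states that a characteristic function of the form $e^P$, with $P$ a polynomial, is Gaussian.

**Lemma A.1** (Kagan et al., 1973, Ch. 10; Eriksson and Koivunen, 2004). *Suppose that the random vectors $\sum_r a_rN_r$ and $\sum_s\tilde a_s\tilde N_s$ have the same law, and that each finite sum has independent non-Gaussian noises. Then every nonzero $a_r$ is proportional to some nonzero $\tilde a_s$.*

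The usual statement assumes that the columns of each sum are nonzero and pairwise non-proportional. To reduce to that case, delete zero columns and merge proportional ones. The merged noises are non-Gaussian by Cramér's theorem.

Write $\kappa_m$ for the cumulant of order $m$. If $X=\sum_ra_rN_r$ has independent noises and $f_1,\dots,f_m$ are linear forms, then
$$\operatorname{cum}(f_1(X),\dots,f_m(X))=\sum_r\kappa_m(N_r)\prod_{s=1}^mf_s(a_r).\tag{4}$$

The next lemma belongs to the classical theory of $\alpha$-decompositions (Linnik and Ostrovskii, 1977). We include a proof, which uses that theory's device of raising an identity to a large power.

**Lemma A.2.** *Let $W_1,\dots,W_p$ have moment generating functions $g_r$ that are finite near $0$, and let $\omega_r>0$. If $\sum_r\omega_r\log g_r$ equals a polynomial $P$ near $0$, then every $W_r$ is Gaussian.*

*Proof.* Rescale so that all $\omega_r\ge1$. By analyticity, the identity holds on the largest open interval $J$ on which all $g_r$ are finite. For $a\in J$, put
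$$h_r(s)=\frac{g_r(a+s)g_r(a-s)}{g_r(a)^2},\qquad P_a(s)=P(a+s)+P(a-s)-2P(a).$$
Then $\prod_rh_r^{\omega_r}=e^{P_a}$ near $0$. Each $h_r$ is the moment generating function of a symmetric variable, so its Taylor coefficients $[s^k]h_r$ are nonnegative.

Fix $k\ge1$ and expand $h_r^{k\omega_r}=\sum_b\binom{k\omega_r}{b}(h_r-1)^b$. The binomial coefficients with $b\le k$ are nonnegative, and hence so are the Taylor coefficients of $h_r^{k\omega_r}$ up to degree $k$. Together with Cauchy's estimate, this gives
$$[s^k]h_r\le[s^k]e^{kP_a}\le\exp\Big(k\max_{|z|=1}|P_a(z)|\Big).$$
Thus $g_r(a\pm s)$ is finite for $|s|<\exp(-\max_{|z|=1}|P_a(z)|)$. This radius is bounded below when $a$ stays bounded, so $J=\mathbb R$.

The $g_r$ are therefore entire. They have no zeros, since a zero would give $\sum_r\omega_rg_r'/g_r=P'$ a pole with positive residue. Now take $a=0$. On $\mathbb R$ we have $1\le h_r\le e^{P_0}$, and on $\mathbb C$ we have $|h_r(z)|\le h_r(|z|)$. So $h_r$ is zero-free and of finite order, and by Hadamard's factorization theorem it is the exponential of a polynomial. By Marcinkiewicz's theorem, the difference of two independent copies of $W_r$ is Gaussian. Cramér's theorem finishes the proof. ∎

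We need a uniform version that involves only finitely many cumulants.

**Lemma A.3 (No cancellation).** *For every even $m\ge2$ there are $M\ge m$ and $c>0$, depending only on $m,p,\mathcal N$, with the following property. If $N_1,\dots,N_p$ have laws in $\mathcal N$, $\lambda_r\ge0$, $\alpha_r\in\mathbb R$ and $\alpha_1=1$, then*
$$\max_{0\le k\le M-m}\Big|\sum_r\lambda_r\alpha_r^k\,\kappa_{m+k}(N_r)\Big|\ge c\lambda_1 .$$

*Proof.* Suppose not. Then there is a sequence of choices with $\lambda_1=1$ along which the displayed sum tends to $0$ for each fixed $k$. We use only $k\ge1$, so after passing to a subsequence we may discard the indices with $\lambda_r\alpha_r=0$.

Put $b_{r,k}=\lambda_r|\alpha_r|^k$. By a diagonal argument, we may assume that all ratios $b_{r,k}/b_{r',k}$ and $\alpha_r/\alpha_{r'}$ converge in the extended real line, and that each $N_r$ converges in law to some $W_r$. The assumptions on $\mathcal N$ imply that all cumulants converge, that $W_r$ has a finite moment generating function near $0$, and that $W_r$ is non-Gaussian.

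Call $r'$ *dominant at $k$* if $b_{r,k}/b_{r',k}$ is bounded for all $r$. Every $k$ has a dominant index, so some index $*$ is dominant at infinitely many $k$. The ratio $\theta_{r,k}=b_{r,k}/b_{*,k}$ is geometric in $k$. Hence $*$ is dominant at every $k\ge k_0$, for some $k_0$.

Let $D$ be the set of $r$ for which $\theta_{r,k}$ has a positive limit for some $k>k_0$. It contains $*$. For such $r$ and $k$, the identity $\theta_{r,k}^2=\theta_{r,k-1}\theta_{r,k+1}$ shows that $\theta_{r,k+1}$ also has a positive finite limit. Consequently there are finite limits
$$\alpha_r/\alpha_*\to\beta_r\ne0,\qquad\lambda_r/\lambda_*\to\omega_r>0\qquad(r\in D).$$

Since $b_{1,k}=1$, the sequence $1/b_{*,k}$ is bounded for $k\ge k_0$. Dividing the sum by $\lambda_*\alpha_*^k$ and taking limits gives
$$\sum_{r\in D}\omega_r\beta_r^{-m}\,\kappa_{m+k}(\beta_rW_r)=0\qquad\text{for all }k>k_0 .$$
The weights $\omega_r\beta_r^{-m}$ are positive because $m$ is even. Lemma A.2 then makes $W_*$ Gaussian, a contradiction. ∎

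If $\kappa_m\ge c>0$ throughout $\mathcal N$, the term $k=0$ proves the lemma with $M=m$.

## B. Proofs and Lemmas

### B.1. Proofs of Section 3.1

For matrices $A,\tilde A$ supported on $\mathcal G$, let
$$T=(I-\tilde A)(I-A)^{-1}.$$
In a causal order, $T$ is triangular with unit diagonal. The identities $B-\tilde B=\tilde B(T-I)$ and $A-\tilde A=(T-I)(I-A)$ give
$$B_{ij}-\tilde B_{ij}=\sum_{w\in\operatorname{An}(i)\setminus\{j\}}\tilde B_{iw}T_{wj},\tag{5}$$
$$A_{wv}-\tilde A_{wv}=T_{wv}-\sum_{x\in\operatorname{ch}(v)\setminus\{w\}}T_{wx}A_{xv}\qquad(v\ne w).\tag{6}$$

**Lemma B.1.** *Let the entries of $A$ and $\tilde A$ lie in $[-K,K]$.*

1. *We have $|\phi(A)-\phi(\tilde A)|\le C\max_{(v,w)\in Q(\phi)}|T_{wv}|$.*
2. *If $v\ne w$ and $T_{wv}\ne0$, there is a path $v=v_0\to\dots\to v_m\to w$ with $|T_{wv_s}|\ge c|T_{wv}|$ for all $s$.*

*Proof.* The first claim follows from (5) and (6). For the second, suppose that $v$ is not a parent of $w$. The left side of (6) then vanishes, so some child $x\neq w$ of $v$ has $|T_{wx}|\ge|T_{wv}|/(p_oK)$. Repeat from $x$. By acyclicity, we reach a parent of $w$ within $p_o$ steps. ∎

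The next lemma is a converse.

**Lemma B.2.** *Let $(u,w)\in Q(\phi)$, and let $t\in[0,1]^{\mathcal O}$ satisfy $t_w=0$ and $t_u>0$. Suppose that every $v$ with $t_v>0$ is a parent of $w$ or has a child $x$ with $t_x\ge t_v$. Then there are $A,\tilde A$ supported on $\mathcal G$, with entries in $[-1,1]$, such that*
$$T=I+e_wt^\top\qquad\text{and}\qquad|\phi(A)-\phi(\tilde A)|\ge t_u/2 .$$

*Proof.* By acyclicity, the support of $t$ consists of proper ancestors of $w$. Start from $A=0$. For each $v$ in this support that is not a parent of $w$, choose a child $x$ as in the hypothesis and set $A_{xv}=t_v/t_x$.

Define $\delta^\top=t^\top(I-A)$ and $\tilde A=A-e_w\delta^\top$, so that $T=I+e_wt^\top$. We have $\delta_v=t_v$ for parents of $w$, and $\delta_v=0$ otherwise. Row $w$ of $A$ is zero. Hence both matrices have the required support and bounds. We now modify $A$ according to the type of effect, keeping the formulas for $\delta$ and $\tilde A$.

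If $\phi=B_{ij}$, then $u=j$. Put unit weights along one path from $w$ to $i$, which is trivial if $w=i$. This leaves $\delta$ unchanged and gives $\tilde B_{iw}=1$. By (5), the effects differ by $t_u$.

If $\phi=A_{ij}$, then $w=i$ and the effects differ by $\delta_j=t_j$. This suffices if $t_j\ge t_u/2$. Otherwise $u$ is a child of $j$, and we set $A_{uj}=1$. This changes only $\delta_j$, which becomes $t_j-t_u\in[-1,-t_u/2]$. ∎

*Proof of Theorem 3.2.* Suppose that two models have the same law but different effects. Apply Lemma B.1 with $K$ large enough for their weights. It gives a pair $(v,w)\in Q(\phi)$ and a path $v=v_0\to\dots\to v_m\to w$ with all $T_{wv_s}\ne0$. Multiplying $X$ by $I-\tilde A$ shows that
$$\sum_rT\gamma_rN_r\ =_d\ \sum_r\tilde\gamma_r\tilde N_r .$$
By Lemma A.1, each $Te_{v_s}$ is proportional to some $\tilde\gamma_{l_s}$. Its entries at $v_s$ and $w$ are nonzero, so $l_s$ is a latent parent of both nodes. The $l_s$ are distinct because $T$ is invertible. We have found a fan.

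Conversely, take a fan for a pair in $Q(\phi)$. Apply Lemma B.2 to the indicator vector $t$ of $\{v_0,\dots,v_m\}$. Set
$$\gamma_{l_s}=e_{v_s}-e_w,\qquad\tilde\gamma_{l_s}=e_{v_s}+e_w,$$
and let all other latent columns vanish. Then $Te_{v_s}=\tilde\gamma_{l_s}$ and $T\gamma_{l_s}=e_{v_s}$, while $T$ fixes all other columns. If all noises have the same law, the two models therefore give $X$ the same law. Their effects differ by at least $1/2$. ∎

### B.2. Proofs of Section 3.2

Let $\Delta$ be the largest absolute error among the empirical cumulants of $X$ of order at most $M$. Cumulants are polynomials in moments. The empirical moments have $L^2$ errors $O(n^{-1/2})$, and each of their own moments is bounded uniformly over the model. The Cauchy–Schwarz inequality thus gives
$$\mathbb E\Delta\le Cn^{-1/2}.\tag{7}$$

For lower bounds we use Le Cam's two-point inequality. For any two admissible models with laws $P,\tilde P$,
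$$R_n(\phi)\ge\tfrac12|\phi(A)-\phi(\tilde A)|\,\big(1-\operatorname{TV}(P^{\otimes n},\tilde P^{\otimes n})\big).\tag{8}$$
If the laws have densities $f,\tilde f$, the total variation distance in (8) is at most $\sqrt n\,\|f^{1/2}-\tilde f^{1/2}\|_2$.

We write $Z=(I-A)X=\sum_r\gamma_rN_r$ for the true residuals, so that $\tilde Z=TZ$.

*Proof of Theorem 3.3.* The lower bound follows from (8) and the two models constructed in the proof of Theorem 3.2.

Now let $\phi$ be globally identifiable, and let $(\tilde A,\tilde\Gamma)$ be the full-fit estimate. The fitted tensors (3) are within $2\Delta$ of the true cumulant tensors. Put $\zeta_l=(I-A)\tilde B\tilde\gamma_l$. For $\zeta_l\ne0$, choose a coordinate $\pi(l)$ at which $\zeta_l$ has largest absolute value.

Take $(u,w)\in Q(\phi)$ with $T_{wu}\ne0$, and the path given by Lemma B.1(2). If each $v_s$ were equal to $\pi(l)$ for some common latent parent $l$ of $v_s$ and $w$, these latent nodes would be distinct and would form a fan. By Theorem 3.2, some $v=v_s$ therefore has no such parent.

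For each common latent parent $l$ of $v$ and $w$ with $\zeta_l\ne0$, define the linear form
$$h_l(z)=z_v-\frac{(\zeta_l)_v}{(\zeta_l)_{\pi(l)}}\,z_{\pi(l)} .$$
Its coefficients lie in $[-1,1]$, and it satisfies $h_l(\zeta_l)=0$ and $h_l(e_v)=1$.

Consider the cumulant whose arguments are $\tilde Z_v$, $\tilde Z_w$ and all the $h_l(Z)$, each taken twice, followed by $k$ copies of $Z_v$. Its order is $m+k$, where $m\le2p_l+4$ is even. Viewed as linear forms in $X$, these arguments include, for each fitted column $\tilde B\tilde\gamma_r$, one that vanishes on it. Indeed, $(\tilde\gamma_r)_v(\tilde\gamma_r)_w=0$ unless $r$ is one of the latent nodes for which $h_r$ was defined.

The fitted value of this cumulant is thus zero. So for $m+k\le M$, its true value is at most $C\Delta$ in absolute value. By (4), the true value is $\sum_r\lambda_r\alpha_r^k\kappa_{m+k}(N_r)$, where
$$\lambda_r=\Big((T\gamma_r)_v(T\gamma_r)_w\prod_lh_l(\gamma_r)\Big)^2,\qquad\alpha_r=(\gamma_r)_v .$$
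Here $\alpha_v=1$ and $\lambda_v=T_{wv}^2$. Lemma A.3 gives $T_{wv}^2\le C\Delta$, and hence $|T_{wu}|\le C\Delta^{1/2}$. The result follows from Lemma B.1(1), (7) and Jensen's inequality. ∎

The finer rates come from the following inequality. It bounds the error at a node by the geometric mean of the loss and the largest error among that node and its siblings.

**Lemma B.3.** *Let $\tilde A$ be supported on $\mathcal G$ with entries in $[-K,K]$. If $w\notin\operatorname{Sib}(v)$, then*
$$T_{wv}^2\le C\,\ell(\tilde A)\max_{x\in\operatorname{Sib}(v)}|T_{wx}| .$$

*Proof.* Denote the maximum by $\mu$, and put $U=\sum_{x\in\operatorname{Sib}(v)}T_{wx}Z_x$. For $0\le k\le M-6$, consider
$$\chi_k=\operatorname{cum}(\tilde Z_v,\tilde Z_w,\tilde Z_v,U,\underbrace{Z_v,\dots,Z_v}_{k+2}).$$
Expanding all but the first two arguments in the coordinates of $X$ gives $|\chi_k|\le C\ell(\tilde A)\mu$.

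Now evaluate $\chi_k$ by (4). Only indices $r$ with $(\gamma_r)_v\ne0$ contribute. For these, $\gamma_r$ is supported in $\operatorname{Sib}(v)$, so $N_r$ has the same coefficient $(T\gamma_r)_w$ in $U$ as in $\tilde Z_w$. Therefore $\chi_k=\sum_r\lambda_r\alpha_r^k\kappa_{6+k}(N_r)$, where
$$\lambda_r=\big((\gamma_r)_v(T\gamma_r)_v(T\gamma_r)_w\big)^2,\qquad\alpha_r=(\gamma_r)_v .$$
Since $\alpha_v=1$ and $\lambda_v=T_{wv}^2$, Lemma A.3 proves the claim. ∎

*Proof of Theorem 3.6(1).* Fix $w$ and a candidate $\tilde A$, and write $\ell=\ell(\tilde A)$. Let
$$\mu_k=\max\{|T_{wv}|:v\ne w,\ d(v,w)\ge k\},$$
with $\max\emptyset=0$. We claim that
$$\mu_{k+1}^2\le C\ell\,\mu_k\qquad(k\ge0).\tag{9}$$

Let $v\notin F_k\cup\{w\}$ have $T_{wv}\ne0$, and take the path from Lemma B.1(2). Since $v\notin F_k$, some node $v_s$ of this path has no sibling in $F_{k-1}\cup\{w\}$. Every member of $F_{k-1}$ has such a sibling, so $v_s\notin F_{k-1}$ as well. Thus $\operatorname{Sib}(v_s)$ avoids $w$ and contains only nodes of depth at least $k$. Lemma B.3 gives $T_{wv}^2\le CT_{wv_s}^2\le C\ell\mu_k$, which proves (9).

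Since $\mu_0\le C$, induction yields $\mu_k\le C\ell^{1-2^{-k}}$. The sets $F_k$ grow strictly until they stabilize, so every finite depth is less than $p_o$. Hence $\mu_{p_o}=\mu_{p_o+1}=\mu_\infty$, and (9) gives $\mu_\infty\le C\ell$. By Lemma B.1(1),
$$|\phi(A)-\phi(\tilde A)|\le C\,\ell(\tilde A)^{2\rho}.\tag{10}$$

Formula (4) gives $\ell(A)=0$, because no noise enters the true residuals of two non-siblings. The empirical version of $\ell$ is uniformly within $C\Delta$ of $\ell$, so $\ell(\hat A)\le C\Delta$. Now combine (10), (7) and Jensen's inequality. ∎

*Proof of Theorem 3.6(2).* Give all noises the same smooth density $q$.

First let $d(\phi)=\infty$. Take $\Gamma=0$ and a single path from $j$ to $i$; for a direct effect, take the edge itself. Give the last edge weight $a\in[0,1]$, the other edges of the path weight $1$, and all remaining edges weight $0$. Then $\phi=a$. The density $\prod_vq(((I-A)x)_v)$ has bounded Fisher information in $a$. Comparing $a=0$ with $a=cn^{-1/2}$ in (8) proves the bound.

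Now let $\mathcal G$ be ample, and let $(u,w)\in Q(\phi)$ attain the finite depth $d=d(\phi)$.

*Step 1: the two models.* For small $\epsilon>0$, put
$$t_v=\epsilon^{\,1-2^{-d(v,w)}}\quad(v\in F_d),\qquad t_v=0\quad(v\notin F_d).$$
Every node of $F_k$ is a parent of $w$ or has a child in $F_k$. So Lemma B.2 supplies $A,\tilde A$ with $T=I+e_wt^\top$ and
$$|\phi(A)-\phi(\tilde A)|\ge\epsilon^{2\rho}/2.\tag{11}$$

For each $v\in F_d$, choose a sibling $x(v)\in F_{d(v,w)-1}\cup\{w\}$. Iterating $v\mapsto x(v)$ strictly lowers the depth until it reaches $w$, so the pairs $\{v,x(v)\}$ form a tree. By ampleness, they have distinct common latent parents $l(v)$.

Let $S_0=\{v\in F_d:x(v)=w\}$ and $S_1=F_d\setminus S_0$. Define
$$\begin{aligned}
&\gamma_{l(v)}=e_v-t_ve_w,\qquad\tilde\gamma_{l(v)}=e_v+t_ve_w&&(v\in S_0),\\
&\gamma_{l(v)}=\tilde\gamma_{l(v)}=e_v+\eta_ve_{x(v)},\qquad\eta_v=-2t_v/t_{x(v)}&&(v\in S_1),
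\end{aligned}$$
and let all other latent columns vanish. If $v\in S_1$ has depth $k$, then $t_{x(v)}\ge\epsilon^{1-2^{1-k}}$. Hence
$$|\eta_v|\le2\epsilon^{2^{-k}},\qquad t_v^2\le t_v^2/t_{x(v)}\le\epsilon.\tag{12}$$
In particular, all weights lie in $[-1,1]$ once $\epsilon$ is small.

*Step 2: a common family.* Keeping $t_v$ fixed for $v\in S_0$, define for $\tau,\eta\in[-1,1]^{S_1}$
$$\begin{aligned}
W(\tau,\eta)={}&N_{\mathcal O}+\sum_{v\in S_0}(e_v+t_ve_w)N_{l(v)}+\sum_{v\in S_1}(e_v+\eta_ve_{x(v)})N_{l(v)}\\
&+e_w\sum_{v\in S_1}\tau_v(N_v-N_{l(v)}).
\end{aligned}$$
With $\eta$ as in Step 1, the second model has $(I-\tilde A)X=W(0,\eta)$. In the first model, $(I-\tilde A)X=\sum_rT\gamma_rN_r$, where $Te_v=e_v+t_ve_w$ and
$$T\gamma_{l(v)}=\begin{cases}e_v,&v\in S_0,\\ e_v+\eta_ve_{x(v)}-t_ve_w,&v\in S_1.\end{cases}$$
Exchanging $N_v$ with $N_{l(v)}$ for all $v\in S_0$ shows that this vector has the law of $W(t_{S_1},\eta)$.

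*Step 3: smoothness.* Let $f_{\tau,\eta}$ be the density of $W(\tau,\eta)$. We show that all second derivatives of $\sqrt{f_{\tau,\eta}}$ in $(\tau,\eta)$ have $L^2$ norm at most $C$.

Extend $\tau$ by zeros and write $W=(I+e_w\tau^\top)N_{\mathcal O}+HN_{\mathcal L}$, where $H$ is affine in $(\tau,\eta)$ with bounded coefficients. The joint density of $(W,N_{\mathcal L})$ is
$$g(y,z)=\prod_vq(\xi_v)\prod_lq(z_l),\qquad\xi=(I-e_w\tau^\top)(y-Hz).$$
Let $\partial,\partial'$ denote partial derivatives in $(\tau,\eta)$. The first and second derivatives of $\xi$ are linear in $(\xi,z)$ with bounded coefficients. Since $q$ is smooth and has all moments, $\partial g/g$ and $\partial\partial'g/g$ have uniformly bounded fourth moments under $g$.

The boundedness of $q,q',q''$ permits differentiating $f=\int g\,dz$ twice under the integral. Thus $\partial f/f$ and $\partial\partial'f/f$ are the conditional expectations, given $W$, of the corresponding ratios for $g$. They therefore satisfy the same moment bounds. The $L^2$ bound now follows from
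$$\partial\partial'\sqrt f=\sqrt f\,\Big(\frac{\partial\partial'f}{2f}-\frac{\partial f\,\partial'f}{4f^2}\Big).$$

*Step 4: symmetry.* If $\eta_v=0$, exchanging $N_v$ with $N_{l(v)}$ shows that $f_{\tau,\eta}$ is even in $\tau_v$. Hence $\partial_{\tau_v}\sqrt f$ vanishes whenever $\tau_v=\eta_v=0$, whatever the other parameters are. By Step 3 and Minkowski's integral inequality,
$$\big\|\partial_{\tau_v}\sqrt{f_{\tau,\eta}}\big\|_2\le C(|\tau_v|+|\eta_v|).$$
Take $\eta$ from Step 1 and integrate along the segment from $\tau=0$ to $\tau=t_{S_1}$. By (12),
$$\big\|\sqrt{f_{t_{S_1},\eta}}-\sqrt{f_{0,\eta}}\big\|_2\le C\sum_{v\in S_1}t_v(t_v+|\eta_v|)\le C\epsilon .$$
The same bound holds for the two laws of $X$, since both were transformed by the same invertible matrix. Take $\epsilon=cn^{-1/2}$ with $c$ small. Then (8) and (11) give $R_n(\phi)\ge cn^{-\rho}$. ∎

*Proof of Corollary 3.7.* The residual estimator depends on the graph only through its latent projection and the bound on $p_l$. Its analysis uses only that the support of each latent column consists of pairwise siblings, so the upper bound holds over the enlarged class. The lower bound needs at most $p_o-1$ latent nodes, each with a given sibling pair as its children. ∎

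*Proof of Corollary 3.8.* A bow $j\to i$ is a fan from $j$ to $i$, so neither $A_{ij}$ nor $B_{ij}$ is globally identifiable. If there is no bow, then no parent of $w$ is a sibling of $w$. Hence there are no fans and $F_0=\emptyset$ for every $w$, which makes all depths infinite. Apply Theorems 3.2 and 3.6(1). ∎

### B.3. Proofs of Section 3.4

*Proof of Theorem 3.10.* The sibling relation can be computed in time $O(p^3)$. Fix $w$, and call a node $v\ne w$ *active* once it has a sibling in $F_{k-1}\cup\{w\}$. To pass from $F_{k-1}$ to $F_k$, first activate the siblings of the nodes added in the previous round, or of $w$ when $k=0$. Then repeatedly add active nodes that have a child in the current set or have $w$ as a child. Each node is activated and added at most once, and each such event costs $O(p_o)$. The total is $O(p_o^2)$ for each $w$, and $O(p^3)$ overall.

A fan from $v$ to $w$ implies $d(v,w)=0$. In an ample graph the converse also holds, because the pairs $\{v_s,w\}$ form a tree. The second assertion thus follows from Theorem 3.2.

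A fan certifies non-identifiability, so the general problem is in coNP. For hardness, we reduce from 3-SAT in the manner of the problem of paths avoiding forbidden pairs (Gabow et al., 1976). Given a formula with $a$ variables and $b$ clauses, create observed nodes $u_0=j,u_1,\dots,u_{a+b}$ and $i$, with the edge $u_{a+b}\to i$. Complete the graph as follows.

- For the variable $x_s$, join $u_{s-1}$ to $u_s$ by two directed paths. The *true* path has one new interior node for each occurrence of $\neg x_s$. The *false* path has one for each occurrence of $x_s$.
- For clause $s$, join $u_{a+s-1}$ to $u_{a+s}$ by three paths, one for each of its literal occurrences. Each has a single new interior node.
- Each occurrence now has two nodes. Add a latent node whose children are these two nodes and $i$.
- For each $u_s$, add a latent node with children $u_s$ and $i$.

The only sibling of $j$ is $i$, so any fan from $j$ ends at $i$. A path from $j$ to $i$ selects a truth assignment and one literal in each clause. It extends to a fan exactly when it never visits both nodes of an occurrence, which means that all the selected literals are true. By Theorem 3.2, $B_{ij}$ is globally identifiable if and only if the formula is unsatisfiable.

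For direct effects, add an observed node $j'$ with no parents and with children $j$ and $i$. Then $Q(A_{ij'})=\{(j',i),(j,i)\}$, and no fan starts at $j'$. So $A_{ij'}$ is also globally identifiable if and only if the formula is unsatisfiable. ∎
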